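\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{assu}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tth}{\tilde\theta}
\newcommand{\tti}{\tilde t_i}

\title{Link-Dependent Sparsity Thresholds for Average Partial Effects\\
in Binary Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\sqrt n$-consistent estimation of an average partial effect in a $k$-sparse
binary single-index model, assuming of the design only that the $p$ covariates are bounded
and the Fisher information is bounded below. For a class of known smooth links with
log-concave densities, and for $k\le p^{1/2-\nu}$ and $\log p\le n^{1/3}$, we find the exact
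order of the largest admissible $k$. It is $\sqrt n/\log p$ for the logit link, smaller by
a factor $\sqrt{\log n}$ for the probit link, smaller by a factor $\log n$ for the
complementary log-log link, and polynomially smaller for some compactly supported links.
We also give a well-conditioned logistic example in which the debiased lasso of \citet{hw}
fails beyond $(\sqrt n/\log p)^{2/3}$, however its weights are computed from the covariates
and the pilot.
\end{abstract}

\paragraph{Introduction}
\citet{wz} develop $\sqrt n$-consistent inference for average partial effects in probit
models with $p\gg n$ covariates, of which $k\ll(\sqrt n/\log p)^{2/3}$ matter. Commenting on
that paper, \citet{hw} propose a debiased estimator that is meant to work for
$k\ll\sqrt n/\log p$ and any link with three bounded derivatives. This is the optimal
condition in linear models with unknown design \citep{cg}. The improvement comes with side
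conditions, however. The limiting debiasing weights must be uniformly bounded, and the
passage from sparsity to the required accuracy of the pilot estimator uses a bound on the
largest eigenvalue of $\E[XX^T]$.

This note determines how much of the improvement survives without these conditions. For the
logit link all of it does, although a second correction is needed when the pilot is a lasso.
For other links, including the probit, no estimator reaches $\sqrt n/\log p$. The threshold
is set by the hazard rate of the link far in its tail.

Our data are $n$ independent copies of $(X,Y)\in[-1,1]^p\times\{0,1\}$, and our target is
$\tau$, where
\begin{equation}\label{eq:model}
\E[Y\mid X]=\Psi(X^T\theta),\qquad \tau=\theta_1\,\E[\psi(X^T\theta)],
\end{equation}
and $\Psi$ is a known distribution function with density $\psi$. On the interval
$D=\{0<\Psi<1\}$, put
\[
\sigma^2=\Psi(1-\Psi),\qquad
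q=\frac{\psi}{\sigma^2}=\frac{\psi}{\Psi}+\frac{\psi}{1-\Psi},\qquad
w=\frac{\psi^2}{\sigma^2}=q\psi .
\]
Off $D$, put $\sigma=w=0$ and $q=\infty$. Thus $q$ is the sum of the two hazard rates, and
$w(t)$ is the information carried by an observation with index $t$. For fixed $\kappa>0$,
let $\cP(k)$ be the set of laws satisfying \eqref{eq:model} with
\[
\|\theta\|_0\le k,\qquad |\theta_1|\le1,\qquad
\operatorname{eig}_{\min}(\FI)\ge\kappa\quad\text{for }\ \FI=\E[w(X^T\theta)XX^T].
\]
We write $\lambda=\sqrt{\log(p)/n}$ and use $\En$ for sample averages. Constants $c,C>0$ do
not depend on $n$, $p$, $k$ or the law in $\cP(k)$, and inequalities are asserted for large $n$.

\paragraph{Background: Curvature and Unbounded Weights}
Given an independent pilot $\tth$, with fitted indices $\tti=X_i^T\tth$, \citet{hw} use
\begin{equation}\label{eq:hw}
\tilde\tau=\En\big[\tth_1\psi(\tti)+\hat\gamma_i\,(Y_i-\Psi(\tti))\big].
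\end{equation}
Following \citet{jm14} and \citet{aiw}, they choose weights that have a small norm and a
small imbalance
\[
\Delta(\gamma)=\big\|\En\big[\tth_1\psi'(\tti)X_i+\psi(\tti)e_1-\gamma_i\psi(\tti)X_i\big]\big\|_\infty .
\]
What remains is a Taylor remainder, whose main part is a multiple of
$\En[\hat\gamma_i\psi'(\tti)(X_i^T(\theta-\tth))^2]$. At the usual lasso rates, this has
order $k\lambda^2$ if the weights are bounded. If they are only bounded in mean square, the
Cauchy--Schwarz inequality gives $k^{3/2}\lambda^2$. These two bounds correspond to the two
sparsity conditions above.

The same issue runs through the work on generalized linear models. \citet{vdg14} impose a
sup-norm bound on the weights. \citet{jvdg} replace it by a fourth moment bound, at the
price of requiring $k^{3/2}\ll\sqrt n/\log p$. \citet{xnl} avoid it for sub-Gaussian designs
with $p^2\ll n$. Also for sub-Gaussian designs, \citet{guo} and \citet{cgm} reach
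$\sqrt n/\log p$ up to logarithmic factors, and the latter paper treats general links and
proves minimax optimality up to a logarithmic factor. We do not know of an earlier result
showing that the exponent $3/2$ can be necessary, or that the threshold varies among smooth
links.

\paragraph{Sharp Thresholds in Single-Index Models}
We consider the following links. Placing the mode at zero is a normalization.

\begin{assu}\label{as:link}
The density $\psi$ is log-concave, twice continuously differentiable on $\mathbb R$, and
maximal at $0$. It satisfies $|\psi''|\le Cq^2\psi$ on $D$, and $|\psi'|\ge\frac34q\psi$ on
$D$ outside a compact subset of $D$.
\end{assu}

The link enters our results through one function,
\begin{equation}\label{eq:Lambda}
\Lambda(k)=\sup\{q(t):\ w(t)\ge k^{-2}\},\qquad\text{and we set}\qquad
\beta_n=\frac{\Lambda(k)\,k\log p}{\sqrt n}.
\end{equation}

\begin{theo}\label{th:main}
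Suppose that Assumption \ref{as:link} holds, and that $n,k\to\infty$ with
$\log p\le n^{1/3}$ and $k\le p^{1/2-\nu}$ for a fixed $\nu>0$. There is $\kappa_0>0$,
depending only on $\Psi$, such that the following hold for each $\kappa\in(0,\kappa_0]$.
\begin{enumerate}
\item[(a)] If $\beta_n=O(1)$, some estimator has $\hat\tau-\tau=O_P(n^{-1/2})$ uniformly over
$\cP(k)$.
\item[(b)] If $\beta_n\to\infty$, there is a sequence $K_n\to\infty$ such that
\[
\liminf_{n}\ \inf_{\hat\tau}\ \sup_{P\in\cP(k)}P\big(|\hat\tau-\tau|\ge K_n/\sqrt n\big)\ge1/2 .
\]
The supremum may be restricted to laws that share one known distribution of $X$. If
$\Lambda(k)k\log\log(p)/\sqrt n\to\infty$, it may be further restricted to laws with
$\operatorname{eig}_{\max}(\FI)\le1/\kappa_0$.
\item[(c)] If $\Lambda(x^2)=O(\Lambda(x))$ as $x\to\infty$, and $\Lambda(k)k\lambda\to0$,
the minimax rate is
\[
\rho_n=\frac1{\sqrt n}+\Lambda(k)\,\frac{k\log p}{n}.
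\]
That is, some estimator has error $O_P(\rho_n)$ uniformly over $\cP(k)$, and every estimator
has error at least $c\rho_n$ with probability at least $1/4$ under some law in $\cP(k)$.
\end{enumerate}
\end{theo}

The table gives four examples. In the tails, $|\psi'|/(q\psi)$ tends to $1$ for the first
three and to $1-1/\alpha$ for the last, and the rest of Assumption \ref{as:link} follows by
differentiating $\psi$. Part (c) applies to the first three.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
link & order of $q(t)$ & order of $\Lambda(k)$ & threshold for $k$\\
\hline
logit & $1$ & $1$ & $\sqrt n/\log p$\\
probit & $1+|t|$ & $\sqrt{\log k}$ & $\sqrt n/(\log p\,\sqrt{\log n})$\\
complementary log-log & $1+e^t$ & $\log k$ & $\sqrt n/(\log p\,\log n)$\\
$\psi\propto(1-t^2)_+^{\alpha-1}$, $\alpha>4$ & $1/(1-|t|)$ & $k^{2/(\alpha-2)}$ &
$(\sqrt n/\log p)^{1-2/\alpha}$\\
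\hline
\end{tabular}
\end{center}
All four links have three bounded derivatives. For $\alpha=6$, the threshold is exactly the
$(\sqrt n/\log p)^{2/3}$ that appears in \citet{wz}.

The mechanism is as follows. Observations with $w(t)$ nearly as small as $k^{-2}$ can be the
only ones that separate $X_1$ from the controls at the $1/\sqrt n$ scale. On those
observations, undetectably weak coefficients act as neglected heterogeneity in the sense of
\citet{w10}. Heterogeneity of variance $v$ shifts the apparent index by about
$v\psi'(t)/(2\psi(t))$, which has order $vq(t)$, and this shift is mistaken for an effect of
$X_1$. The lower bound of \citet{cg} instead hides a confounder in the unknown design, and in
Gaussian linear models it disappears when the design is known \citep{jm18}.

Theorem \ref{th:main} does not conflict with \citet{hw}. Our least favorable designs have
success probabilities close to $0$ or $1$, and $\E[XX^T]$ has large eigenvalues. The theorem
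shows that, for links with unbounded $\Lambda$, some side condition is unavoidable at the
sparsity level $\sqrt n/\log p$. If the eigenvalues of $\FI$ are bounded on both sides, our
two bounds differ by a factor $\log p/\log\log p$, and we do not close this gap.

\paragraph{Debiasing the Remainder}
To attain the threshold, we treat the Taylor remainder of \eqref{eq:hw} as a second estimand
and debias it too. We estimate it from a refit that is accurate where the weights are large.
The procedure solves three convex programs, and uses $k$, $\kappa$ and a tuning parameter
$\delta\in(0,1/4]$. Write $\Lambda=\Lambda(k)$ and $\bar q=\min(q,\Lambda)$.

First, on an auxiliary sample of size $n$, compute
\begin{equation}\label{eq:pilot}
\tth\in\operatorname*{argmin}_\vartheta\
\En\Big[\int_0^{X_i^T\vartheta}\bar q(z)\,(\Psi(z)-Y_i)\,dz\Big]+C_1\lambda\|\vartheta\|_1 .
\end{equation}
For the logit link this is the ordinary lasso. Put $r=C_2k\lambda$ and
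$\zeta=\Lambda\lambda/\delta+\{\Lambda/(k\delta\sqrt n)\}^{1/2}$.

Second, on the main sample, let $\hat\gamma$ attain
\begin{equation}\label{eq:weights}
\hat V=\min_\gamma\Big\{\En[\sigma^2(\tti)\gamma_i^2]:\ \Delta(\gamma)\le C_3\zeta,\ \
|\gamma_i|\le\delta\sqrt n\;1\{rq(\tti)\le\delta\}\Big\}.
\end{equation}
If the program is infeasible, take $\hat\gamma=0$ and $\hat V=0$.

Third, with $J=\{i:w(\tti)\ge k^{-2}\}$ and $\omega_i=q(\tti)+|\hat\gamma_i|$, compute
\begin{equation}\label{eq:refit}
\hat\theta\in\operatorname*{argmin}_{\|\vartheta-\tth\|_1\le r}\
\sum_{i\in J}\omega_i\int_0^{X_i^T\vartheta}(\Psi(z)-Y_i)\,dz,
\qquad \hat t_i=X_i^T\hat\theta .
\end{equation}
Let $f_i$ be the function $\tth_1\psi-\hat\gamma_i\Psi$ minus its first-order Taylor
polynomial at $\tti$, and let $h_i=f_i'/\psi$. With $\tilde\tau$ as in \eqref{eq:hw}, our
estimator is
\begin{equation}\label{eq:est}
\hat\tau=\tilde\tau+\frac1n\sum_{i\in J}\Big[f_i(\hat t_i)+h_i(\hat t_i)\,(Y_i-\Psi(\hat t_i))\Big].
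\end{equation}
Reweighting an outcome regression to suit the debiasing weights is an idea of \citet{tan},
who uses it for robustness to misspecification. Dividing by the fitted slope, and handling
the resulting dependence by the contraction principle, follows \citet{guo}.

\begin{theo}\label{th:upper}
Suppose that Assumption \ref{as:link} holds, $\kappa>0$ is fixed, $p\ge k\to\infty$, and
$\Lambda k\lambda/\delta\to0$. For suitable $C_1,C_2,C_3$ depending only on $\Psi$ and
$\kappa$, uniformly over $\cP(k)$,
\begin{equation}\label{eq:expansion}
\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n
\Big[\theta_1\psi(X_i^T\theta)-\tau+\hat\gamma_i\big(Y_i-\Psi(X_i^T\theta)\big)\Big]
+O_P\Big(\frac{\beta_n}{\delta}+\sqrt{\frac{\beta_n}{\delta}}\Big),
\end{equation}
and both $\hat V$ and the leading term are $O_P(1)$. Let $\hat v$ be $\hat V$ plus the sample
variance of $\tth_1\psi(\tti)$. If $\beta_n\to0$, $\delta=\sqrt{\beta_n}$ and
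$1/\hat v=O_P(1)$, then $\sqrt{n/\hat v}\,(\hat\tau-\tau)\Rightarrow N(0,1)$.
\end{theo}

This result needs no sup-norm bound on the population weights, no sparsity of $\FI^{-1}$,
no upper eigenvalue or sub-Gaussian condition, and no bound on the index.

\paragraph{A Logistic Example}
The second term in \eqref{eq:est} cannot be replaced by a better choice of weights. This is
so even for the logit link, a bounded index and a well-conditioned design.

\begin{theo}\label{th:example}
Let $\Psi$ be logistic, and let $k\to\infty$ with $2k\le p$ and $k\lambda\to0$. There are a
design on $[-1,1]^p$ with the eigenvalues of $\E[XX^T]$ in $[c,C]$, and three $k$-sparse
vectors $\theta$ with $|X^T\theta|\le2$, that have the following property. Let $\tth$ be the
logistic lasso on an independent sample of size $n$, with any deterministic penalty level
$\mu\ge\lambda$, and let $\hat\gamma$ be any function of $(\tth,X_1,\dots,X_n)$. Then under
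one of the three vectors, the estimator \eqref{eq:hw} satisfies
\[
P\big(|\tilde\tau-\tau|\ge c\,k^{3/2}\log(p)/n\big)\ge c .
\]
Conversely, with \eqref{eq:pilot}, \eqref{eq:weights} and $\delta=1/4$, we have
$\tilde\tau-\tau=O_P(n^{-1/2}+k^{3/2}\log(p)/n)$ uniformly over $\cP(k)$.
\end{theo}

When $k\ll\sqrt n/\log p$ and $\mu=O(\lambda)$, the example meets all hypotheses of Theorem 1
of \citet{hw}, in its version for an independent pilot, except the sup-norm bound on the
limiting weights. That hypothesis therefore accounts for the whole difference between the two
sparsity conditions. The example also puts a price on the non-convexity discussed by those
authors. Two of its regression functions have $\tau=0$, while their midpoint lies in the
model and has $\tau\ne0$.

\paragraph{Two Lemmas.}
The first lemma collects what we need about the link.

\begin{lemm}\label{le:link}
Under Assumption \ref{as:link}:
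\begin{enumerate}
\item[(i)] On $D$, we have $q\ge c$, $|\psi'|\le w$ and $|\psi''|\le Cqw$, and both $w$ and
$q\sqrt w$ are bounded.
\item[(ii)] The function $1/q$ is $2$-Lipschitz on $\mathbb R$. If $t\in D$ and
$|z|q(t)\le1/4$, then $t+z\in D$ and $|\log(f(t+z)/f(t))|\le C|z|q(t)$ for
$f\in\{q,\sigma,\psi,w\}$.
\item[(iii)] For large real $k$, the set $\{w\ge k^{-2}\}$ is a compact interval, and
$q\sqrt w\le\Lambda(k)/k$ on the rest of $D$. One of its endpoints, $t(k)$, has
$q(t(k))\ge\Lambda(k)/2$ and $|t(k)|\le C\log k$. Moreover,
$\Lambda(k')\le(k'/k)\Lambda(k)$ for $k'\ge k$.
\end{enumerate}
\end{lemm}

\begin{proof}
Since $\psi$ is log-concave, so are $\Psi$ and $1-\Psi$ \citep{bb}. Hence $\psi/\Psi$ is
nonincreasing and $\psi/(1-\Psi)$ is nondecreasing. This gives $q\ge\psi(0)$ and, on
differentiating, $|\psi'|\le q\psi$. Also $(\log\sigma^2)'=q(1-2\Psi)$. Thus the four
logarithmic derivatives in (ii) are at most $3q$ in absolute value, and $|(1/q)'|\le2$. At a
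finite endpoint of $D$ we have $\log\sigma^2\to-\infty$, which forces $1/q\to0$. This proves (ii).

Near the left end of $D$ we have $\psi'/\psi\ge3q/4$, so
\[
(\log w)'=2\psi'/\psi-q(1-2\Psi)\ge q/2,\qquad
(\log (q\sqrt w))'=2\psi'/\psi-\tfrac32q(1-2\Psi)\ge0 .
\]
The right end is symmetric. Toward either end, then, $q\sqrt w$ is nonincreasing, and
$w=\sigma q\sqrt w$ decreases to zero at least exponentially fast. This completes (i). For
(iii), note also that by monotonicity of the two hazard rates, $q$ is bounded on any interval
by the sum of its values at the endpoints. The last claim follows because
$q\le\Lambda(k)/(k\sqrt w)$ where $0<w<k^{-2}$.
\end{proof}

\begin{lemm}\label{le:ep}
Let $(X_i,\phi_i)$ be independent, where $X_i\in[-1,1]^p$ and $\phi_i$ is a random
$L_i$-Lipschitz function on $[-r,r]$ with $\phi_i(0)=0$. If $n^{-1}\sum_i\E L_i^2\le L^2$, then
\[
\sup_{\|u\|_1\le r}\Big|\frac1n\sum_{i=1}^n\big(\phi_i(X_i^Tu)-\E\phi_i(X_i^Tu)\big)\Big|\le CLr\lambda
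\]
in expectation, and also with probability at least $1-1/\log p$. In particular,
$\|\En[U_iX_i-\E U_iX_i]\|_\infty\le CL\lambda$ in both senses if $n^{-1}\sum_i\E U_i^2\le L^2$.
\end{lemm}

\begin{proof}
Let $\xi_i$ be independent signs. Symmetrize, and apply the contraction inequality
\citep[Theorem 4.12]{lt} conditionally to the maps $z\mapsto\phi_i(z/L_i)$. This bounds the
expectation by $4r\,\E\|\En[\xi_iL_iX_i]\|_\infty\le4rL\sqrt{2\log(2p)/n}$. By the
Efron--Stein inequality, the variance of the supremum is at most $2L^2r^2/n$. Chebyshev's
inequality finishes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{th:main}.}
Part (a) and the upper bound in (c) follow by halving the sample and applying Theorem
\ref{th:upper} with $\delta=1/4$. The lower bounds come from one construction. We analyze it
by the usual second moment method for sparse mixtures \citep[see, e.g.,][]{cl}.

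Let $m=\lfloor(k-1)/2\rfloor$ and $R=\lfloor p^\nu\rfloor$. Given $R_0\in\{1,R\}$, an integer
$N\in[1,m]$ and $a>0$, put
\[
M=\sqrt{mN},\qquad t=t(M),\qquad Q=q(t),\qquad \rho=Qma^2,\qquad \ell=\log(R_0\log p),
\]
so that $w(t)=M^{-2}$. Suppose that, for a small constant $c_0$,
\begin{equation}\label{eq:conds}
na^2\le c_0\ell,\qquad Qma\to0,\qquad n(ma^2)^3\to0,\qquad
N=1\ \text{ or }\ n^2\rho^4N/m\to0 .
\end{equation}
We will find a subset of $\cP(k)$, with a common design and
$\operatorname{eig}_{\max}(\FI)\le CR_0$, on which every estimator has worst-case probability
at least $1/2-o(1)$ of erring by $c\rho$.

\emph{The design.} Let $s=\lfloor M\rfloor$ and $b=\lfloor m/s\rfloor$, so that
$m/2\le bs\le m$. Choose three disjoint sets of coordinates, none containing the first.
The set $O$ has size $m$. The set $A$ consists of $m$ cells of size $N$, so $|A|=M^2$. The
set $H$ consists of $b$ groups, each group of $bR$ clusters, and each cluster of $s$ cells of
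size $sR_0$. There is room for these because $|H|\le m^2R^2\le p/4$.

Draw $X$ from one of three strata, each with probability $1/3$. All signs below are
independent and uniform.
\begin{itemize}
\item[I.] $X_O=0$, and all coordinates outside $O\cup A$ are signs. For $l\in A$,
$X_l=X_1/M+(Z_l-\bar Z)/4$, where the $Z_l$ are signs with average $\bar Z$.
\item[II.] The coordinates in $O$ are signs, and all others are zero.
\item[III.] $X_O=\one$ and $X_A=\one$. The coordinates in each cluster of $H$ share one sign.
All others are zero.
\end{itemize}
The strata have disjoint supports.

\emph{The priors.} Under both priors, $\theta_O=(t/m)\one$, and unspecified coefficients are
zero. The null prior picks one cluster from each group and one coordinate from each cell of
the chosen clusters, independently and uniformly. These coordinates get the coefficient $a$.
Here $\tau=0$, and the index on stratum III is $t+W$, where $W$ is $sa$ times a sum of $b$
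signs. Thus $|W|\le ma$ and $\E W^2=bs^2a^2\asymp Mma^2$.

Define $\eta$ by $\Psi(t-\eta M)=\E\Psi(t+W)$, so that $|\eta|M\le ma$. On $[t-ma,t+ma]$,
Lemma \ref{le:link} and $Qma\to0$ show that $\psi$, $\sigma$ and $w$ are constant up to
factors $1+o(1)$. So is $\psi'$, because $|\psi'(t)|\asymp Q\psi(t)$ and
$|\psi''|\le CQ^2\psi(t)$ there. By Taylor's theorem,
\[
|\eta|M\psi(t)=(1+o(1))\,|\psi'(t)|\,\E W^2/2,\qquad\text{and so}\qquad|\eta|\asymp\rho .
\]

The alternative prior sets $\theta_1=\eta$. It picks one coordinate from each cell of $A$,
independently and uniformly, and gives it the coefficient $-\eta M/m$. This is Maurey's random
sparsification of the vector $-\eta\one_A/M$. The index on stratum III is then $t-\eta M$.

On stratum I, the index is a linear form in signs, with a coefficient vector that we call $u$.
Writing $S$ for the set of chosen coordinates,
\[
u=a\one_S\ \ \text{(null)},\qquad
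u=-\frac{\eta M}{4m}\Big(\one_S-\frac{\one_A}{N}\Big)\ \ \text{(alternative)}.
\]
In both cases $\|u\|_1\le ma\to0$ and $\|u\|_2^2\le ma^2$. In particular,
$|\tau|\ge|\eta|\psi(0)/4\ge c\rho$ under the alternative.

\emph{Membership in $\cP(k)$.} Each $\theta$ is $k$-sparse and has $|\theta_1|\le1$. For
$v\in\mathbb R^p$, let $x=\one^Tv_A/M$ and $y=\one^Tv_O/M$, and let $v'$ be the part of $v$
outside $\{1\}\cup O\cup A$. On stratum I we have $w\asymp1$, and on stratum III we have
$w\asymp M^{-2}$. On stratum II the index is centered with variance $t^2/m\to0$, so
$w\ge w(0)/2$ outside an event of probability $o(1)$. Since a linear form in signs has
$\E(v_O^TX_O)^4\le3\|v_O\|_2^4$, that event contributes $o(\|v_O\|_2^2)$ to the second moment.
Adding the strata,
\[
v^T\FI v\asymp(v_1+x)^2+(\|v_A\|_2^2-x^2)+\|v'\|_2^2+\|v_O\|_2^2+(x+y)^2
+\frac1{M^2}\sum_{\text{clusters }\mathcal C}(\one^Tv_{\mathcal C})^2 .
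\]
We have $|y|\le\|v_O\|_2$, $|x|\le\|v_A\|_2$ and $|\mathcal C|\le M^2R_0$. The right side
therefore lies between $c\|v\|_2^2$ and $CR_0\|v\|_2^2$. All constants here depend only on
$\Psi$, and they determine $\kappa_0$.

\emph{Indistinguishability.} Since $\psi'(0)=0$, we have
$\Psi(z)=\Psi(0)+\psi(0)z+O(|z|^3)$. On stratum I, replace $\Psi$ by this linear
approximation. The squared Hellinger distance incurred per observation is at most
$C\|u\|_2^6\le C(ma^2)^3$. By \eqref{eq:conds}, each $n$-sample law moves by $o(1)$ in total
variation. Let $\pi_\theta(X)$ be the resulting success probability.

Let $P_0$ have the same design and success probability $\pi_0(X)$, equal to $\Psi(0)$,
$\Psi(X_O^T\theta_O)$ and $\Psi(t-\eta M)$ on the three strata. For either prior, the
$\chi^2$-divergence of the mixture from $P_0^n$ satisfies
\[
1+\chi^2=\E_{\theta,\theta'}(1+\Gamma)^n\le\E_{\theta,\theta'}e^{n\Gamma},\qquad
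\Gamma=\E_X\frac{(\pi_\theta-\pi_0)(\pi_{\theta'}-\pi_0)}{\pi_0(1-\pi_0)},
\]
where $\theta,\theta'$ are independent draws from the prior. Let $T=|S\cap S'|$.

Under the alternative, only stratum I contributes. We get
$n\Gamma=nw(0)u^Tu'/3=z(T-m/N)$, where $z=nw(0)\eta^2N/(48m)$ and
$T\sim\mathrm{Bin}(m,1/N)$. If $N=1$, then $\Gamma=0$. Otherwise \eqref{eq:conds} gives
$z^2m/N\to0$, hence $z\to0$, and
\[
\E e^{n\Gamma}\le\exp\{(m/N)(e^z-1-z)\}\to1 .
\]

Under the null, stratum I contributes $w(0)a^2T/3$. Let $T'$ be the number of clusters chosen
by both draws. On stratum III, the covariance of $\Psi(t+W)$ and $\Psi(t+W')$ is the variance
of their common conditional mean given the $T'$ shared signs. That mean is a
$C\psi(t)$-Lipschitz function of the shared part of $W$. So stratum III contributes at most
$Cw(t)T's^2a^2\le CT'a^2$. Hence $n\Gamma\le z(T+T')$ with $z=Cna^2$, and
$e^z\le\sqrt{R_0\log p}$ if $c_0$ is small. By independence across groups and cells,
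\[
\E e^{z(T+T')}\le\Big[1+\frac{e^z}{bR}\Big(1+\frac{e^z}{sR_0}\Big)^s\Big]^b
\le\exp\Big\{\sqrt{\frac{\log p}{R}}\;e^{\sqrt{\log p}}\Big\}\to1 .
\]
Both mixtures are thus within $o(1)$ of $P_0^n$ in total variation. One has $\tau=0$ and the
other has $|\tau|\ge c\rho$, which proves the claim made after \eqref{eq:conds}.

\emph{Choice of parameters.} For (c), take $R_0=R$, $N=1$ and $na^2=c_0\ell\asymp\log p$.
Then $Q\asymp\Lambda(\sqrt m)\asymp\Lambda(k)$. Also
$n(ma^2)^3\le C(k\lambda)^3\,n\lambda^3\to0$, because $n\lambda^3\le1$. So \eqref{eq:conds}
holds with $\rho\asymp\Lambda(k)k\lambda^2$. The term $n^{-1/2}$ comes from comparing
$\theta=0$ with $\theta=ce_1/\sqrt n$ under a design of independent signs.

For (b), take $R_0=R$ for the first claim and $R_0=1$ for the claim with bounded eigenvalues.
In each case $\beta:=\Lambda(k)k\ell/\sqrt n\to\infty$, while $\ell\to\infty$ and
$\ell=o(\sqrt n)$. The classes $\cP(k)$ increase with $k$, and consecutive values of
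$\Lambda(k)k$ have ratio tending to one by Lemma \ref{le:link}(iii). We may therefore decrease
$k$ so that $\beta\le2\sqrt\ell$, while keeping $\beta\to\infty$ and $k\to\infty$.

Let $K\to\infty$, let $N=\lceil m/K^6\rceil$, and choose $a$ so that $\rho=K/\sqrt n$. Then
$k/(3K^3)\le M\le k$, so $\Lambda(k)/(6K^3)\le Q\le\Lambda(k)$ by Lemma \ref{le:link}(iii).
It follows that
\[
\frac{na^2}{\ell}\le\frac{CK^4}{\beta},\qquad
(Qma)^2\le\frac{K\beta}{\ell},\qquad
n(ma^2)^3\le\frac{CK^3}{\sqrt n},\qquad
\frac{n^2\rho^4N}{m}\le\frac1{K^2}+\frac{K^4}{m}.
\]
All four tend to zero if $K$ grows slowly enough. This proves (b) with $K_n=cK$. \qed

\paragraph{Proof of Theorem \ref{th:upper}.}
Write $t_i=X_i^T\theta$ and $\varepsilon_i=Y_i-\Psi(t_i)$, and drop the subscript for a generic
observation. By assumption, $\Lambda r/\delta\to0$.

\emph{The pilot.} We first show that, with probability tending to one,
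\begin{equation}\label{eq:pilotrate}
\|\tth-\theta\|_1\le r,\qquad(\tth-\theta)^T\FI(\tth-\theta)\le Ck\lambda^2 .
\end{equation}
We use the convexity argument of \citet{vdg08}. The loss in \eqref{eq:pilot} is convex. Indeed,
its derivative in the index is continuous, is constant on either side of $D$, and on $D$ equals
the nondecreasing function $\min\{\psi/(1-\Psi),\Lambda\Psi\}$ if $Y=0$, or
$-\min\{\psi/\Psi,\Lambda(1-\Psi)\}$ if $Y=1$.

By Lemma \ref{le:link}(ii), $\bar q$ changes by at most a factor $2$ over distance $r$. Within
$r$ of $t_i$, the loss therefore has Lipschitz constant
$2\bar q(t_i)|\varepsilon_i|+2\psi(0)\Lambda r$, whose mean square is at most $8\sup w+o(1)$.
By Lemma \ref{le:ep}, with probability tending to one, the empirical and expected excess losses
at $\theta+u$ differ by at most $C_0r\lambda$ for all $\|u\|_1\le r$. Here $C_0\ge1$ depends
only on $\Psi$.

Given $X$, the expected excess loss is $\int_t^{t+X^Tu}\bar q(z)(\Psi(z)-\Psi(t))\,dz$. It is
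nonnegative, and it is at least $w(t)(X^Tu)^2/8$ when $w(t)\ge k^{-2}$. Its mean is thus at
least $(u^T\FI u-r^2/k^2)/8$.

Take $C_1=4C_0$, $C_2=64C_1/\kappa$ and $\mu=C_1\lambda$. Suppose that $\|u\|_1\le r$ and the
objective at $\theta+u$ is no larger than at $\theta$. Since $\theta$ is $k$-sparse,
\[
\tfrac18u^T\FI u+\mu\|u\|_1\le\frac{\mu r}4+\frac{r^2}{8k^2}+2\mu\sqrt{k\,u^T\FI u/\kappa}
\le\tfrac34\mu r+\tfrac1{16}u^T\FI u .
\]
So $\|u\|_1\le3r/4$ and $u^T\FI u\le12\mu r$. By convexity, no $u$ outside the ball can do as
well as $u=0$, and \eqref{eq:pilotrate} follows. From now on we condition on a pilot that
satisfies \eqref{eq:pilotrate}.

\emph{The weights.} Next we exhibit a feasible point of \eqref{eq:weights}. Let
$G=\{rq(\tilde t)\le\delta\}$. On $G$, each of $q,\sigma,\psi,w$ has values at $t$ and
$\tilde t$ that agree up to a factor $e^{C\delta}$. Off $G$, Lemma \ref{le:link}(ii) shows that
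$q(t)$ and $q(\tilde t)$ both exceed $\delta/(2r)>\Lambda$. Lemma \ref{le:link}(iii) then gives
\begin{equation}\label{eq:offG}
\sqrt{w(t)}+\sqrt{w(\tilde t)}\le\frac{4\Lambda r}{k\delta}\le C\zeta\qquad\text{off }G .
\end{equation}
Define
\[
d=\E\big[1_G\big(\tth_1\psi'(\tilde t)X+\psi(\tilde t)e_1\big)\big],\qquad g=\FI^{-1}d,\qquad
\gamma'=1_G\frac{w(t)\,X^Tg}{\psi(\tilde t)},\qquad U=|\gamma'|\sigma(\tilde t).
\]
For every $v$ we have $|d^Tv|\le C\E[w(t)|X^Tv|]+C|v_1|\le C(v^T\FI v)^{1/2}$. Hence
$g^T\FI g\le C$ and $\E U^2\le C$. By \eqref{eq:offG},
\[
\|d-\E[\gamma'\psi(\tilde t)X]\|_\infty=\|\E[1_{G^c}w(t)(X^Tg)X]\|_\infty\le C\zeta .
\]
The terms that $1_G$ removes from $d$ are also at most $C\zeta$, because $|\psi'|+\psi\le Cw$.

Now let $\gamma^\circ=\gamma'\,1\{|\gamma'|\le\delta\sqrt n\}$. Where $|\gamma'|>\delta\sqrt n$,
we have, with all functions evaluated at $\tilde t$,
\[
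|\gamma'|\psi\le\min\Big\{U^2\frac{q}{\delta\sqrt n},\
U^{3/2}\Big(\frac{q\sqrt w}{\delta\sqrt n}\Big)^{1/2}\Big\}\le(U^2+U^{3/2})\,\zeta .
\]
The last step uses $q\le\Lambda$ if $w\ge k^{-2}$, and $q\sqrt w\le\Lambda/k$ otherwise. So the
population imbalance of $\gamma^\circ$ is at most $C\zeta$. Since
$|\gamma^\circ|\psi(\tilde t)\le CU$, Lemma \ref{le:ep} shows that sampling adds at most
$C\lambda\le C\zeta$. For large $C_3$, therefore, $\Delta(\gamma^\circ)\le C_3\zeta/2$ both in
expectation and with probability tending to one. On that event $\hat V\le\En U_i^2=O_P(1)$.

Given the covariates, $n^{-1/2}\sum_i\hat\gamma_i\varepsilon_i$ is centered with variance at
most $C\hat V$. The leading term of \eqref{eq:expansion} is thus $O_P(1)$. Similarly, since
$q^2\sigma^2=w$ is bounded,
\begin{equation}\label{eq:omega}
\frac1n\sum_{i\in J}\omega_i^2\sigma^2(t_i)\le C(1+\hat V)=O_P(1).
\end{equation}

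\emph{The expansion.} With $u=\theta-\tth$, direct calculation gives
\begin{equation}\label{eq:decomp}
\begin{split}
\En[\theta_1\psi(t_i)+\hat\gamma_i\varepsilon_i]-\tilde\tau
={}&\En\big[\tth_1\psi'(\tti)X_i+\psi(\tti)e_1-\hat\gamma_i\psi(\tti)X_i\big]^Tu\\
&+u_1\En[\psi(t_i)-\psi(\tti)]+\En[f_i(t_i)] .
\end{split}
\end{equation}
The first term is at most $C_3r\zeta=C(\beta_n/\delta+\sqrt{\beta_n/\delta})/\sqrt n$ in
absolute value. We show that what is left, after the correction in \eqref{eq:est}, is
$O_P(\Lambda k\lambda^2)=O_P(\beta_n/\sqrt n)$.

For $|z-z'|\le r$ we have
\begin{equation}\label{eq:wlocal}
w(z')\le C\,(w(z)+k^{-2}).
\end{equation}
This is trivial if $w(z')<k^{-2}$. Otherwise $q(z')\le\Lambda$ and Lemma \ref{le:link}(ii)
applies at $z'$. By \eqref{eq:pilotrate} and \eqref{eq:wlocal}, both $|u_1|$ and
$\E|\psi(t)-\psi(\tilde t)|\le C\E[w(t)|X^Tu|]+Cr/k^2$ are $O(\sqrt k\lambda)$. The second term
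of \eqref{eq:decomp} is therefore $O_P(k\lambda^2)$.

Let $i\notin J$ and $|z-\tti|\le r$. If $z\in D$, then \eqref{eq:wlocal} and Lemma
\ref{le:link}(iii) give $q(z)\sqrt{w(z)}\le C\Lambda/k$. As $\psi''$ vanishes off $D$, we get
$|\psi''(z)|\le C\Lambda/k$ in all cases. If $\hat\gamma_i\neq0$, then $rq(\tti)\le1/4$, and so
$|\psi'(z)|\le Cw(\tti)\le C\sigma(\tti)\Lambda/k$. Hence
\[
\frac1n\sum_{i\notin J}|f_i(t_i)|\le\frac{C\Lambda r^2}{k}\,\En[1+|\hat\gamma_i|\sigma(\tti)]
=O_P(\Lambda k\lambda^2).
\]

Let $i\in J$ and $|z-\tti|\le r$. Then $\psi(z)\asymp\psi(\tti)$ and
$|f_i''(z)|\le C\Lambda\omega_i\psi(\tti)$. Since $f_i'(\tti)=0$ and $\Lambda r\to0$, it follows
that $h_i(\tti)=0$ and $|h_i'(z)|\le C\Lambda\omega_i$. By the definition of $\hat\tau$,
\begin{equation}\label{eq:second}
\frac1n\sum_{i\in J}f_i(t_i)-(\hat\tau-\tilde\tau)
=\frac1n\sum_{i\in J}\int_{\hat t_i}^{t_i}\big(h_i(z)-h_i(\hat t_i)\big)\psi(z)\,dz
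-\frac1n\sum_{i\in J}h_i(\hat t_i)\varepsilon_i .
\end{equation}
Apply Lemma \ref{le:ep}, conditionally on the covariates, to
$\phi_i(z)=1\{i\in J\}h_i(\tti+z)\varepsilon_i$. By \eqref{eq:omega}, the last term of
\eqref{eq:second} is $O_P(\Lambda r\lambda)$. Finally, $\theta$ is feasible in \eqref{eq:refit}.
Comparing the objective there with its value at $\hat\theta$ gives
\[
\frac cn\sum_{i\in J}\omega_i\psi(\tti)(\hat t_i-t_i)^2
\le\frac1n\sum_{i\in J}\omega_i\int_{t_i}^{\hat t_i}(\Psi(z)-\Psi(t_i))\,dz
\le2r\Big\|\frac1n\sum_{i\in J}\omega_i\varepsilon_iX_i\Big\|_\infty=O_P(r\lambda),
\]
again by Lemma \ref{le:ep} and \eqref{eq:omega}. The first term on the right of
\eqref{eq:second} is at most $C\Lambda$ times the left side of this display in absolute value.
This proves \eqref{eq:expansion}.

\emph{Normality.} Now let $\delta=\sqrt{\beta_n}\to0$, so that the remainder in
\eqref{eq:expansion} is $o_P(1)$. We need $\hat V$ to concentrate. Write
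$V(\gamma)=\En[\sigma^2(\tti)\gamma_i^2]$. As $V(\gamma^\circ)$ has bounded mean and variance
$O(\delta^2)$, it is below a constant $V_0$ with probability tending to one. Let
\[
F=\min_\gamma\Big\{V(\gamma)+\frac{2V_0}{C_3\zeta}\big(\Delta(\gamma)-C_3\zeta\big)_+\Big\},
\]
where $\gamma$ is subject only to the bounds on $|\gamma_i|$ in \eqref{eq:weights}. Evaluating
at $\gamma^\circ$ shows that $\E F\le C$.

Suppose that $\Delta(\gamma^\circ)\le C_3\zeta/2$ and $V(\gamma^\circ)\le V_0$. A point with
$\Delta(\gamma)=C_3\zeta+x$, $x>0$, becomes feasible when mixed with $\gamma^\circ$ in
proportion $x/(x+C_3\zeta/2)$, and this raises $V$ by at most $2V_0x/(C_3\zeta)$. Hence
$F=\hat V$ with probability tending to one.

If $X_i$ is resampled, we may keep the minimizer $\gamma$ and reset $\gamma_i$ to zero. So $F$
increases by at most $C(1+|\gamma_i|\sigma(\tti))/(n\zeta)$. The Efron--Stein inequality gives
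$\operatorname{Var}F\le C(1+\E F)/(n\zeta^2)\le C/\log p$, and thus $\hat V=\E F+o_P(1)$.

Given the covariates, the variables $\hat\gamma_i\varepsilon_i/\sqrt n$ are independent,
centered and bounded by $\delta$, with total variance $(1+O(\delta))\hat V$. The other summands
in \eqref{eq:expansion} are bounded, centered, i.i.d.\ functions of the covariates. Conditioning
on the covariates first, the leading term has characteristic function $e^{-v_nx^2/2}+o(1)$, where
$v_n=\E F+\operatorname{Var}(\theta_1\psi(t))$. Since
$|\tth_1\psi(\tti)-\theta_1\psi(t_i)|\le Cr$, we have $\hat v=v_n+o_P(1)$, and the claim
follows. \qed

\paragraph{Proof of Theorem \ref{th:example}.}
Let $m=k-2$ and $a=\lambda/2$. Use one coordinate, labeled $0$, as an intercept, and choose
disjoint sets $A$ and $B$ of $m$ further controls. Let $\mathcal E$ be an event of probability
$1/m$. On $\mathcal E$, set $X_1=0$, $X_A=\one$ and $X_B=\xi\one$ for a sign $\xi$. Off
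$\mathcal E$, let $X_1$ and the $Z_l$ be signs, and set
\[
X_l=\frac{X_1}{\sqrt m}+\frac{Z_l-\bar Z_A}4\quad(l\in A),\qquad
X_l=\frac{Z_l-\bar Z_B}4\quad(l\in B).
\]
All other coordinates are signs, and all signs are independent and uniform. For
$v\in\mathbb R^p$, let $v'$ be its part on those other coordinates, and put
$x=\one^Tv_A/\sqrt m$ and $y=\one^Tv_B/\sqrt m$. Then
\begin{align*}
\E(X^Tv)^2={}&\Big(1-\frac1m\Big)\Big[v_0^2+(v_1+x)^2
+\frac{\|v_A\|_2^2-x^2+\|v_B\|_2^2-y^2}{16}\Big]\\
&+\Big(\frac{v_0}{\sqrt m}+x\Big)^2+y^2+\|v'\|_2^2\ \asymp\ \|v\|_2^2 .
\end{align*}

Let $d=e_1-\one_A/\sqrt m$, so that $X^Td=-\sqrt m\,1_{\mathcal E}$. Take
\[
\theta^\pm=e_0\pm a\one_B,\qquad\theta^\circ=e_0+\eta d,\qquad\text{where}\quad
\Psi(1-\eta\sqrt m)=\frac{\Psi(1+am)+\Psi(1-am)}2 .
\]
Then $|\eta|\sqrt m\le am\to0$. Since $\psi'(1)\neq0$, we have $|\eta|\asymp m^{3/2}a^2$. The
three indices equal $1$ off $\mathcal E$, and equal $1\pm am\xi$ and $1-\eta\sqrt m$ on
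$\mathcal E$. So the regression function of $\theta^\circ$ is exactly the average of the other
two, and $\E Y$ is the same under all three. The average partial effects are $0$, $0$ and
$\tau^\circ$, with $|\tau^\circ|\asymp k^{3/2}\lambda^2$.

Next we identify the pilot. On its sample, under each of the three laws,
\[
\max_l|\En[X_{il}(Y_i-\bar Y)]|\le\|\En[X_i\varepsilon_i]\|_\infty
+\frac{am}4\En[1_{\mathcal E}]+|\bar Y-\Psi(1)|\le\Big(\frac34+\frac18+o_P(1)\Big)\lambda .
\]
Here Hoeffding's inequality bounds the first term by $3\lambda/4$ with probability at least
$1-2p^{-1/8}$, and the last term is $O_P(n^{-1/2}+ma^2)=o_P(\lambda)$.

The best intercept-only fit $\tth_0$ is a function of $\bar Y$ and has
$|\bar Y-\Psi(\tth_0)|\le\mu$, whether or not the intercept is penalized. Also
$\max_{l\ne0}|\En X_{il}|=o_P(1)$. With probability tending to one, the score of every slope at
$\tth_0e_0$ is therefore strictly below $\mu$ in absolute value, and $\tth_0e_0$ is the unique
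lasso solution. The law of $(\tth_0,X_1,\dots,X_n)$ is the same under the three parameters.

At this pilot, $\tilde\tau=\En[\hat\gamma_i(Y_i-\Psi(\tth_0))]$. Given
$(\tth_0,X_1,\dots,X_n)$, its mean under $\theta^\circ$ is the average of its means under
$\theta^\pm$. One of the three conditional biases is thus at least $|\tau^\circ|/2$ in absolute
value. The success probabilities are bounded away from $0$ and $1$, so the noise
$S=\En[\hat\gamma_i\varepsilon_i]$ has conditional moments $\E S^4\le C(\E S^2)^2$. Unless $S=0$,
\[
P(S\ge0)\ge\frac{(\E|S|)^2}{4\,\E S^2}\ge\frac{(\E S^2)^2}{4\,\E S^4}\ge c ,
\]
and likewise for $P(S\le0)$. If $S=0$, both probabilities are one. Hence the three probabilities
of $|\tilde\tau-\tau|\ge|\tau^\circ|/2$ sum to at least $c-o(1)$, which proves the lower bound.

For the converse, the only term of \eqref{eq:decomp} not yet bounded is the sum of $f_i(t_i)$
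over $J$. For the logit link $w=\psi=\sigma^2$, so \eqref{eq:pilotrate} and \eqref{eq:omega} give
\[
\frac1n\sum_{i\in J}|f_i(t_i)|\le Cr\Big(\frac1n\sum_{i\in J}\omega_i^2\sigma^2(t_i)\Big)^{1/2}
\big(\En[w(t_i)(X_i^Tu)^2]\big)^{1/2}=O_P(k^{3/2}\lambda^2).
\]

It remains to check the remark after the theorem. When $\mu=O(\lambda)$, the pilot has $\ell_1$
error $O_P(k\lambda)$ and squared $\ell_2$ error $O_P(k\lambda^2)$. Both $\Sigma=\E[XX^T]$ and
$\E X$ have bounded norm, so the accuracy conditions of \citet{hw} hold if $k\ll\sqrt n/\log p$.
Their limiting weight function at this pilot is $\gamma^\star(x)=x^T\Sigma^{-1}e_1$. The vector
$\Sigma^{-1}e_1$ is supported on $\{0,1\}\cup A$ and has bounded $\ell_2$ norm. Its $\ell_1$ norm
is thus $O(\sqrt k)=o(\sqrt n)$, as they require, and $\E\gamma^\star(X)^2=O(1)$. But
$1=\E[\gamma^\star(X)X^Td]=-\sqrt m\,\E[\gamma^\star(X)1_{\mathcal E}]$, so
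$\|\gamma^\star\|_\infty\ge\sqrt m$. \qed

\end{document}
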